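# Evaluating Sequential Allocation Procedures Without Enumerating Their Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hardwick and Stout's path induction makes $v$ evaluations of an allocation procedure in $\Theta(su+vt)$ operations, where there are $s$ states, $t$ of them terminal, and $u$ successors per state. We improve this bound when the numbers of arms and outcomes are fixed and the next state depends on a stage's outcomes only through their counts. The exact initialization is reduced to $\tilde O(s\sqrt u)$ operations. If an absolute error $\varepsilon$ is allowed and a bounded criterion is fixed in advance, both $u$ and $t$ disappear: $(s+v)\log^{O(1)}(s/\varepsilon)$ bit operations suffice. This algorithm is deterministic, and each evaluation may use a new parameter value or new independent Dirichlet priors. For $k$-stage procedures with two Bernoulli arms, sample size $n$, and data-dependent stage sizes, the earlier initialization takes $\Theta(kn^5)$ operations when $k\ge4$. We obtain $O(kn^{4.92})$ exactly and $O(kn^4\log^2(n/\varepsilon))$ with error $\varepsilon$. For tabulated procedures with $4\le k\le n/20$ and $\varepsilon=n^{-5}$, we prove a lower bound of $\Omega(kn^4)$.

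**Keywords:** path induction, adaptive allocation, group sampling, operating characteristics, Bayesian robustness, fast summation

**AMS Classifications:** 62L05, 68Q25, 65D15

## 1 Introduction

Consider a clinical trial that treats $n$ patients in a few groups. After each group, the responses so far determine how many patients will receive each of two treatments in the next. Before adopting such a design, one wants to know its error rates and expected losses throughout the parameter space, and often under many priors. The same procedure must therefore be evaluated many times.

Hardwick and Stout [7] showed that much of this work can be shared. Their *path induction* counts the paths to each terminal state once and reuses the counts in every evaluation. Their main result [7, Theorem 2.1] gives an initialization time of $\Theta(su)$ and a time of $\Theta(t)$ per evaluation. In the trial above, $s$ can be of order $kn^4$, $u$ of order $n^2$, and $t$ of order $n^3$. For this case they lowered the initialization to $\Theta(kn^5)$ when $k\ge4$, and to $\Theta(n^4)$ when the stage sizes are fixed.

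Later work has optimized few-stage designs [8], extended the sample sizes that can be handled in practice (see the survey [10]), and used path coefficients to construct exact tests [1]. We know of no later reduction of these initialization bounds.

The improvement here comes from treating all transitions out of a state as one function of the destination. That function has a simple generating polynomial, which leads to faster exact algorithms. After normalization it is also very close to a polynomial of logarithmic degree on a box, and very close to zero outside the box. Sums of such functions can be computed in nearly linear time. The normalization is chosen so that one computation is accurate at every parameter value, however many stages there are.

Several of the tools are borrowed. The exact algorithms use baby steps and giant steps, as in Paterson and Stockmeyer [15], and one combines them with matrix multiplication, as in [3, 13]. The approximate algorithms are in the spirit of the fast Gauss transform [6] and its variable-scale version [17]. The closest approximation result is that of Qin and Ying [16], who proved that the binomial and Poisson families have hierarchical low rank. Moroz [12] used piecewise approximation for fast evaluation of polynomials. We also use dominance sums [2], Heckbert's repeated integration [9], and the classical representation of multinomial and hypergeometric laws by conditioned independent variables (see [11]).

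Section 2 treats the general case and contains the main result, Theorem 2.5. Section 3 specializes to staged allocation and proves the lower bound. Section 4 adds randomization.

The numbers of arms and outcomes are fixed throughout, and implied constants, including exponents of logarithms, may depend on them. The notation $\tilde O$ hides powers of $\log s$. As in [7], an *operation* is an arithmetic operation, comparison, or memory access. Bounds on *bit operations* are identified as such.

## 2 General Case

There are $a$ arms. Arm $i$ has $d_i\ge2$ outcomes, with probabilities $p_{ij}$, and observations are independent given $p$. Put $D=\sum d_i$, $r=D-a$, and $d=\min d_i$. A *count vector* $x=(x_{ij})$ has *totals* $m_i=\sum_jx_{ij}$ and *level* $\sum_i m_i$. Write

$$p^x=\prod_{i,j}p_{ij}^{x_{ij}},\qquad \operatorname{mult}(x)=\prod_i\frac{m_i!}{\prod_jx_{ij}!},$$

with $\operatorname{mult}(x)=0$ if an entry is negative.

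A *state* consists of a count vector and a label. The label holds anything else the procedure remembers, such as the stage number. At each nonterminal state, the *decision* specifies a nonzero batch $b=(b_1,\dots,b_a)$ and the next label. The procedure takes $b_i$ observations on arm $i$ and adds their counts to $x$. We call such a procedure *count-based*. The fully sequential and staged procedures of [7] have this form, including those with stopping rules or switching counts. Theorem 2.1 of [7] also permits an arbitrary list of transitions. We claim nothing for that input, which takes $su$ steps just to read.

Our input is a table of $s$ states and their decisions, with labels numbered from 1 to at most $s$. It contains the initial state $0$ and all successors of every listed state. No state has more than $u$ successors, and $t$ states are terminal. The largest level is $n$. We assume $n\le s$, which is automatic if all states are reachable. Procedures are deterministic until Section 4.

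A *block* is the set of states with a given label and given totals. All successors of a state $\sigma$ lie in one block, which $\sigma$ is said to *feed*. Throughout, $\sigma$ has counts $x$ and totals $m$, while $\tau$ has counts $y$ and totals $M$. The probability of reaching $\tau$ is $P(\tau)p^y$, where the path counts satisfy $P(0)=1$ and, for $\tau\ne0$,

$$P(\tau)=\sum_{\sigma\text{ feeding the block of }\tau}P(\sigma)\operatorname{mult}(y-x).\tag{1}$$

All of our algorithms process the blocks in order of level.

### 2.1 Exact Path Counts

Within a block, a state is determined by the $r$ coordinates $y_{ij}$ with $j<d_i$. Introduce variables $z_{ij}$ for these coordinates only, and put $g_i=1+\sum_{j<d_i}z_{ij}$. By (1), the path counts of the block are the coefficients of

$$\sum_{\sigma\text{ feeding the block}}P(\sigma)\,z^x\prod_i g_i^{b_i(\sigma)}.\tag{2}$$

We expand a small part of each power separately and apply the rest to many terms at once. Polynomials in a fixed number of variables whose exponents lie in a box of $U$ lattice points can be multiplied in $U\log^{O(1)}(2U)$ operations, by Kronecker substitution and [4].

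**Theorem 2.1** *For a deterministic count-based procedure, $v$ exact evaluations can be completed with the following numbers of operations, using $\tilde O(s)$ space.*

| | This paper | Path induction [7] |
|---|---|---|
| Initialization | $\tilde O(s\,u^{1/d})$ | $\Theta(su)$ |
| Evaluation | $O(vt)$ | $\Theta(vt)$ |

*In particular, all path counts are found in $\tilde O(s\sqrt u)$ operations.*

*Proof:* Fix a block. For each feeding state, let $h_i$ be the power of two with $h_i\le b_i+1<2h_i$. Put two feeding states in the same *group* if they have the same vector $h$ and the same $\lfloor x_{ij}/h_i\rfloor$ for all $i$ and $j<d_i$.

For a group, put $U=\prod_i h_i^{d_i-1}$. Each member has $\prod_i\binom{b_i+d_i-1}{d_i-1}=\Theta(U)$ successors, so $U=O(u)$. These successors lie in the box with corner $(h_i\lfloor x_{ij}/h_i\rfloor)$ and sides $3h_i$. For a given $h$, a state lies in at most $3^r$ such boxes. Thus the sum of $U$ over the nonempty groups with that $h$ is at most a constant times the size of the block. There are $O(\log^a s)$ vectors $h$, so over all blocks and groups

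$$\sum U=\tilde O(s).\tag{3}$$

Now take a group with $N$ members, and factor the monomial at its corner out of its terms in (2). Put

$$\kappa_i=\lceil h_i^{1/d_i}\rceil,\qquad A=\prod_i h_i^{1-1/d_i}\le U^{1/d}.$$

Write $b_i=c_i\kappa_i+e_i$ with $0\le e_i<\kappa_i$. The polynomial $\prod g_i^{e_i}$ has $O(A)$ coefficients, each obtainable in constant time from a table of factorials. There are also $O(A)$ possible vectors $c$.

For each $c$ in turn, add up $P(\sigma)z^x\prod g_i^{e_i}$ over the members having that $c$. Multiply the sum by $\prod g_i^{c_i\kappa_i}$, in $\tilde O(U)$ operations, and add the result to the block. The group costs $\tilde O((N+U)A)$ operations and $\tilde O(U)$ working space. Summing with (3) gives the bound, and forming the groups by sorting costs only $\tilde O(s)$. The evaluation phase is that of [7]. □

### 2.2 Polynomial Pieces

Fix $0<\varepsilon<1/2$ and put $L=\lceil\log_2(s/\varepsilon)\rceil$. In results involving $\varepsilon$, all numerical inputs are rationals with $O(L)$-bit numerators and denominators.

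A *piece* is a function that equals a polynomial on an interval $[\alpha,\beta)$ and is zero elsewhere; $\beta=\infty$ is allowed. Write

$$\operatorname{Bin}(x;N,\theta)=\binom Nx\theta^x(1-\theta)^{N-x},\qquad \operatorname{Poi}(y;\mu)=e^{-\mu}\mu^y/y!,$$

where $\operatorname{Bin}=0$ for $x>N$ and $0^0=1$. When $\theta=x/N$, the value $x$ is a mode. Hence, reading $0/0$ as $0$,

$$\operatorname{Bin}(x;N,x/N)\ge1/(N+1).\tag{4}$$

**Lemma 2.2** *For every integer $\ell\ge1$, each of the following functions is uniformly within $2^{-\ell}$ of a piece of degree $O(\ell)$. The implied constant is absolute.*

- (a) $y\mapsto\operatorname{Bin}(x;y,\theta)$, *on the nonnegative integers.*
- (b) $q\mapsto\operatorname{Bin}(x;N,q)$, *on $[0,1]$, where $0\le x\le N$.*
- (c) $y\mapsto\operatorname{Poi}(y;\mu)$, *on the nonnegative integers.*

*Proof:* Let $K=c\ell$, where $c$ is a large integer constant. We may assume $\theta>0$ in (a) and $N\ge2K$ in (b), since otherwise the function is already a polynomial of degree $O(\ell)$.

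Let $V$ be the variance of the binomial or Poisson law in question, and let $z$ be the distance from its mean to the point at which it is evaluated. Both may vary with the argument of the function. In the three cases put

$$V_0=x(1-\theta),\qquad V_0=x(1-x/N),\qquad V_0=\mu.$$

Then $V_0$ is constant and $|V-V_0|\le z$. Set

$$W=\max(V_0,\ell),\qquad R=6\lceil\sqrt{\ell W}\rceil\le12\sqrt{\ell W}.$$

If $z\ge R$, then $z^2\ge\ell(2V_0+8z/3)\ge\ell(2V+2z/3)$. Bernstein's inequality bounds the function there by $\exp(-z^2/(2V+2z/3))\le e^{-\ell}$. It remains to approximate it on the *window* $z\le R$.

Put $w=|e^{\mathrm i\phi}-1|$. We have

$$\operatorname{Bin}(x;N,\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm ix\phi}(1-\theta+\theta e^{\mathrm i\phi})^N\,d\phi,\qquad |1-\theta+\theta e^{\mathrm i\phi}|^2=1-\theta(1-\theta)w^2.$$

The Poisson characteristic function has modulus $e^{-\mu w^2/2}$. Let

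$$J=\max_{0\le w\le2}w^Ke^{-Vw^2/4}\le\min\bigl(2,\sqrt{2K/V}\bigr)^K.$$

Differencing under the integral bounds the $K$th forward difference by $\theta^KJ$ in (a) and by $J$ in (c). Differentiating, and using $N-K\ge N/2$, bounds the $K$th derivative in (b) by $N^KJ$.

Throughout the window, $J\le(2\sqrt{K/W})^K$. This is immediate if $W\le K$. If $W>K$ and $c\ge576$, then $V_0=W$ and $R\le W/2$, so $V\ge W/2$ and the bound again follows.

In (a) and (c), interpolate at $K$ consecutive integers starting from the first nonnegative integer $y_0$ of the window. By Newton's formula, the error at $y_0+j$ is at most $\binom jK$ times the largest absolute $K$th difference on $[y_0,y_0+j]$. Here $j\le2R/\theta$ in (a) and $j\le2R$ in (c). In (b), use the Taylor polynomial of degree $K-1$ at $x/N$, noting that $|q-x/N|\le R/N$. In all cases the error is at most

$$\frac{(2R)^K}{K!}\bigl(2\sqrt{K/W}\bigr)^K\le\left(\frac{48e}{\sqrt c}\right)^K\le2^{-\ell}$$

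for sufficiently large $c$. □

These pieces are easy to compute. We use $\ell=O(L)$. In our applications of (a) and (c), both $y_0$ and the arguments are at most $n$. Errors in the $K$ interpolated values are therefore magnified by at most $K(2n)^K$, so $O(L^2)$ bits of precision suffice. The values come from repeated squaring and a floating-point table of factorials up to $n+K$, together with an exponential in (c).

In (b), with $q_0=x/N$, the Taylor coefficients come from

$$\frac{\operatorname{Bin}(x;N,q_0+\zeta)}{\operatorname{Bin}(x;N,q_0)}=\left(1+\frac\zeta{q_0}\right)^x\left(1-\frac\zeta{1-q_0}\right)^{N-x},\tag{5}$$

where a factor with exponent zero is omitted. Once the factorial table is built, each piece takes $L^{O(1)}$ bit operations.

To add products of pieces we use the standard data structure for dominance sums [2]. Given $N$ weighted points in a fixed dimension, it is built in $N\log^{O(1)}(2N)$ operations. It then returns the total weight of the points that are coordinatewise at most a query point in $\log^{O(1)}(2N)$ operations.

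**Lemma 2.3** *Let $F$ be a sum of $N\le s$ terms, each a product of one piece in each of a fixed number of variables. A query fixes some variables and integrates $F$ in each remaining variable against a given piece of bounded support. Suppose all degrees, bit lengths, and the required number of bits of accuracy obey a bound $L^{O(1)}$ known in advance. After $NL^{O(1)}$ bit operations, each query takes $L^{O(1)}$ bit operations.*

*Proof:* A piece is a linear combination of $L^{O(1)}$ functions $\mathbf 1[y\ge\alpha]y^i$. Hence $F$ is a sum of $NL^{O(1)}$ terms $c\prod_\nu\mathbf 1[y_\nu\ge\alpha_\nu]y_\nu^{i_\nu}$. Fixing a variable at $\beta$ gives the factor $\mathbf 1[\alpha\le\beta]\beta^i$. Integrating it against a piece gives a linear combination of the factors

$$\int_{-\infty}^{\beta}\mathbf 1[y\ge\alpha]\,y^{i+j}\,dy=\mathbf 1[\alpha\le\beta]\,\frac{\beta^{i+j+1}-\alpha^{i+j+1}}{i+j+1}.$$

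For each pair of exponent vectors $(i_\nu)$ and $(e_\nu)$, build a dominance structure on the terms having exponents $(i_\nu)$. Use the points $(\alpha_\nu)$ and the weights $c\prod\alpha_\nu^{e_\nu}$. Only $L^{O(1)}$ structures are needed, and every query is a linear combination of $L^{O(1)}$ dominance sums. All weights and multipliers have magnitude at most $2^{L^{O(1)}}$, so fixed-point arithmetic with $L^{O(1)}$ bits gives the required accuracy. □

Bayesian evaluations require a similar description of a beta distribution, whose density may be sharply peaked or unbounded.

**Lemma 2.4** *Given $\alpha,\beta>0$ and $\delta=2^{-O(L)}<1$, one can compute in $L^{O(1)}$ bit operations a signed measure on $[0,1]$ consisting of atoms at $0$ and $1$ and $O(L)$ pieces of degree $O(L)$. In total variation norm, it is within $\delta$ of a distribution obtained from $\operatorname{Beta}(\alpha,\beta)$ by moving no point farther than $\delta$.*

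*Proof:* Put $x=\lceil\alpha\rceil-1$ and $N=x+\lceil\beta\rceil-1$, so that $N\le2^{O(L)}$. The density is proportional to $fw$, where

$$f(q)=\frac{\operatorname{Bin}(x;N,q)}{\operatorname{Bin}(x;N,x/N)},\qquad w(q)=q^{\alpha-\lceil\alpha\rceil}(1-q)^{\beta-\lceil\beta\rceil}.$$

Since $w\ge1$, the total mass $Z=\int_0^1 fw$ is at least $1/(N+1)$. Also $0\le f\le1$, and $|f'|\le N(N+1)$ by (4).

Choose a power of two $\gamma=2^{-O(L)}$ that is at most a sufficiently small constant times $\delta/(N+1)^3$. Move the mass within $\gamma$ of either endpoint to that endpoint. On $[0,1/2]$,

$$f(q)(1-q)^{\beta-\lceil\beta\rceil}=f(0)+O((N+1)^2q).$$

Thus, up to an error $O((N+1)^2\gamma)$, the mass moved to $0$ is $\gamma^\alpha/\alpha$ if $x=0$ and is zero otherwise. The endpoint $1$ is symmetric.

Cut $[\gamma,1-\gamma)$ at the points $2^{-j}$ and $1-2^{-j}$, producing $O(L)$ intervals. For each interval, consider the disk about its midpoint with radius equal to its length. There $w$ is analytic and $O(1/\gamma)$. By Cauchy's estimate, its Taylor polynomial of degree $\ell$ has error $O(2^{-\ell}/\gamma)$ on the interval.

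Lemma 2.2(b) and (4) give a piece within $(N+1)2^{-\ell}$ of $f$. By (5), its coefficients require no factorials. Multiply the two approximations. For a suitable $\ell=O(L)$, the total error, including the atoms and rounding, is at most $\delta Z/4$. Dividing the approximation by its own total mass leaves an error of at most $\delta$. □

### 2.3 Evaluation to a Given Tolerance

Path counts range over exponentially many scales, and a count that is negligible at one parameter value can dominate at another. We therefore work with

$$Q(\tau)=P(\tau)/\operatorname{mult}(y),\qquad \pi_p(\tau)=\operatorname{mult}(y)p^y.$$

The probability of reaching $\tau$ is $Q(\tau)\pi_p(\tau)$. Imagine that each arm's outcomes are drawn in advance. Reaching $\tau$ requires the first $M_i$ outcomes on each arm $i$ to have the counts specified by $y$. That event has probability $\pi_p(\tau)$, so $0\le Q\le1$.

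Write $p_{ij}=q_{ij}\prod_{l<j}(1-q_{il})$, with $q_{id_i}=1$. In these $r$ coordinates,

$$\pi_p(\tau)=\prod_i\prod_{j<d_i}\operatorname{Bin}(y_{ij};\,y_{ij}+\dots+y_{id_i},\,q_{ij}).\tag{6}$$

Equation (1) becomes $Q(\tau)=\sum_\sigma H(x,y)Q(\sigma)$, where

$$H(x,y)=\prod_i\frac{\prod_j\binom{y_{ij}}{x_{ij}}}{\binom{M_i}{m_i}}=\prod_i\frac{\prod_j\operatorname{Bin}(x_{ij};y_{ij},\theta_i)}{\operatorname{Bin}(m_i;M_i,\theta_i)}.\tag{7}$$

The second equality holds whenever the denominators are nonzero, because the powers of $\theta_i$ and $1-\theta_i$ cancel. Choose $\theta_i=m_i/M_i$. For a fixed feeding state, (4) then shows that $H$ is a constant of size at most $(n+1)^a$ times a product of $D$ functions covered by Lemma 2.2(a). This gives the algorithm in Figure 1.

```
Q~(0) = 1
for every other block, in order of level
    for every state σ feeding the block
        replace the D numerator factors of (7) by pieces
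        weight their product by Q~(σ) / (denominator of (7))
    build the structure of Lemma 2.3 for the sum of these products
    for every state τ of the block
        Q~(τ) = value of the sum at the counts of τ
```

Figure 1: Approximating the Normalized Path Counts

**Theorem 2.5** *Consider a deterministic count-based procedure. Let a criterion $C$ with $|C|\le1$ and a statistic $S$ be given on its terminal states. An evaluation asks for $\mathrm E(C\cdot\mathbf 1[S\le c])$, and supplies a threshold $c$ and either a parameter $p$ or independent Dirichlet priors for the arms. A deterministic algorithm completes $v$ evaluations, each with absolute error at most $\varepsilon$, within the following bounds, where $L=\lceil\log_2(s/\varepsilon)\rceil$.*

| | This paper (bit operations) | Path induction [7] (operations) |
|---|---|---|
| Initialization | $sL^{O(1)}$ | $\Theta(su)$ |
| Evaluation | $vL^{O(1)}$ | $\Theta(vt)$ |

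*The space is $sL^{O(1)}$ bits, and the evaluations need not be known in advance. The initialization also yields values $\tilde Q$, independent of $C$ and $S$, such that*

$$\sup_p\sum_{\tau\text{ terminal}}|\tilde Q(\tau)-Q(\tau)|\,\pi_p(\tau)\le\varepsilon/2.\tag{8}$$

*Proof:* **Initialization.** Put $\eta=\varepsilon/(2s(n+1)^r)$. Define the local errors by $\xi(0)=0$ and

$$\tilde Q(\tau)=\sum_\sigma H(x,y)\tilde Q(\sigma)+\xi(\tau).$$

We prove by induction on level that $|\xi|\le\eta$ and $|\tilde Q|\le2$. Suppose these hold at all levels below that of $\tau$. The factors being approximated lie in $[0,1]$, so replacing them by pieces contributes at most

$$2s(n+1)^a\bigl((1+2^{-\ell})^D-1\bigr)$$

to $|\xi(\tau)|$. A suitable $\ell=O(L)$, with enough precision in Lemma 2.3, therefore gives $|\xi(\tau)|\le\eta$.

Fix any $p$ and put $E(\tau)=(\tilde Q(\tau)-Q(\tau))\pi_p(\tau)$. Let $\operatorname{prob}_p(\sigma,\tau)$ be the one-stage transition probability. From the definitions,

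$$H(x,y)\pi_p(\tau)=\pi_p(\sigma)\operatorname{prob}_p(\sigma,\tau).$$

Consequently $E(\tau)=\sum_\sigma\operatorname{prob}_p(\sigma,\tau)E(\sigma)+\xi(\tau)\pi_p(\tau)$. Unrolling this recurrence gives

$$E(\tau)=\sum_{\sigma}\xi(\sigma)\,\pi_p(\sigma)\Pr\nolimits_p(\text{visit }\tau\mid\text{start at }\sigma),\tag{9}$$

where only $\tau$ itself and states of lower level contribute. Hence $|E(\tau)|\le s\eta$.

This holds for every $p$, while $\tilde Q$ and $Q$ do not depend on $p$. By (4) and (6), some $p$ has $\pi_p(\tau)\ge(n+1)^{-r}$. Thus $|\tilde Q(\tau)-Q(\tau)|\le s\eta(n+1)^r<1$, completing the induction.

From any starting state, the procedure visits exactly one terminal state. Summing absolute values in (9) over terminal $\tau$ therefore gives at most $s\eta$, which proves (8). Each state feeds at most one block and belongs to one block. By Lemma 2.3, the total cost is $sL^{O(1)}$.

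**Evaluation at a parameter value.** Let $f(q,c)$ be the desired expectation. By (8), it is within $\varepsilon/2$ of

$$\sum_{\tau\text{ terminal}}C(\tau)\tilde Q(\tau)\,\mathbf 1[S(\tau)\le c]\,\pi_p(\tau).$$

The indicator is a piece in $c$. Replace each factor of (6) by a piece from Lemma 2.2(b). With $\ell=O(L)$, the resulting function $F(q,c)$ is within $5\varepsilon/8$ of $f$ for all $q\in[0,1]^r$ and all $c$. Build its structure from Lemma 2.3 during initialization. An evaluation is then one query.

**Evaluation under a prior.** Under independent Dirichlet priors with parameters $\alpha_{ij}$, the coordinates $q_{ij}$ are independent, with distributions $\operatorname{Beta}(\alpha_{ij},\sum_{l>j}\alpha_{il})$. Apply Lemma 2.4 to each, and integrate $F$ against the product of the resulting measures. This takes $O(L^r)$ queries.

Moving every coordinate by at most $\delta$ changes the law of one observation by at most $r\delta$ in total variation distance. Coupling the observations shows that $f$ changes by at most $2nr\delta$. Replacing $f$ by $F$ costs at most $5\varepsilon/8$. Since $|F|\le2$, replacing the moved priors by the signed measures costs at most $2((1+\delta)^r-1)$. Take $\delta$ to be a sufficiently small constant times $\varepsilon/n$. The total error, including rounding, is then at most $\varepsilon$. □

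Taking $c\ge\max S$ gives the mean of $C$, and taking $C=1$ gives the distribution function of $S$. Criteria such as squared error and expected successes lost also involve $p$. They are sums of a few terms $C_j(\tau)g_j(p)$, so at a parameter value they can be evaluated term by term.

## 3 Staged Allocations

In this section there are two Bernoulli arms, the sample size is $n$, and there are $k\le n$ stages. The label is the stage number, and $L=\Theta(\log(n/\varepsilon))$. If $x_i$ denotes the number of successes on arm $i$, then (2) reads

$$\sum_\sigma P(\sigma)\,z_1^{x_1}(1+z_1)^{b_1}z_2^{x_2}(1+z_2)^{b_2}.\tag{10}$$

An elementary observation reduces the exact evaluation of a fixed criterion from $\Theta(n^3)$ to $O(n^2)$ operations. Its mean is a polynomial in $p_1,p_2$ with $O(n^2)$ coefficients. A sum $\sum_y c_yp^y(1-p)^{M-y}$ can be expanded in $\tilde O(M)$ operations by halving the range of $y$ and using fast multiplication. Applying this to the rows and columns of the $n+1$ terminal blocks finds all coefficients in $\tilde O(n^3)$ operations. For a Bayesian evaluation, replace the monomials by their prior moments, assumed available as in [7]. The remaining issue is initialization.

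### 3.1 Fixed Stage Sizes

When stage sizes are fixed, $b_1$ determines $b_2$. There are then fewer giant steps than in the general case, and the baby steps can be shortened.

**Theorem 3.1** *For a deterministic $k$-stage procedure with two Bernoulli arms and fixed stage sizes, initialization can be completed as follows.*

| Method | Time |
|---|---|
| Path induction [7, Theorem 5.1] | $\Theta(n^4)$ operations |
| Exact | $\tilde O(k^{1/3}n^{11/3})$ operations |
| With guarantee (8) | $kn^3L^{O(1)}$ bit operations |

*Proof:* Consider a stage of length $b=b_1+b_2$. Put $\kappa=\lceil b^{1/3}\rceil$ and write $b_i=c_i\kappa+e_i$ with $0\le e_i<\kappa$. Only $O(b/\kappa)$ pairs $(c_1,c_2)$ occur.

Expanding $(1+z_1)^{e_1}(1+z_2)^{e_2}$ for the $O(n^3)$ starting states costs $O(n^3\kappa^2)$. Each of the $O(n)$ destination blocks needs one polynomial multiplication per pair $(c_1,c_2)$, at cost $\tilde O(n^2)$. The stage therefore costs $\tilde O(n^3b^{2/3})$. By concavity, the sum of $b^{2/3}$ over the stages is at most $k^{1/3}n^{2/3}$.

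The last row is Theorem 2.5 with $s=O(kn^3)$. □

### 3.2 Arbitrary Stage Sizes

Now there are $O(kn^4)$ states in $O(kn^2)$ blocks. Theorem 2.1 gives $\tilde O(kn^5)$, which is no better than the specialized algorithm of [7]. To go further, we use the fact that every term of (10) has a coefficient matrix of rank one.

Let $\omega$ be the exponent of matrix multiplication in characteristic zero, so that two $N\times N$ matrices can be multiplied in $N^{\omega+o(1)}$ operations. The bound $\omega<2.376$ is proved in [5], and the recent preprint [14] gives $\omega\le9/4$.

**Theorem 3.2** *For a deterministic $k$-stage procedure with two Bernoulli arms and arbitrary stage sizes, initialization can be completed as follows.*

| Method | Operations |
|---|---|
| Path induction, $k\ge4$ [7, Theorem 5.2] | $\Theta(kn^5)$ |
| Exact | $kn^{(10+2\omega)/3+o(1)}$ |
| With guarantee (8) | $O(kn^4L^2)$, on numbers of $O(L^2)$ bits |

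*The exact bound is $O(kn^{4.92})$ using [5], and $kn^{29/6+o(1)}$ using [14].*

*Proof:* For the exact bound, take a block fed by $N$ states. Let $\kappa$ be a power of two of order $n^{2/3}$. Partition the vectors $(x_1,b_1,x_2,b_2)$ into $O(n^4/\kappa^4)$ dyadic cubes of side $\kappa$. Within each cube, remove the common factor of (10) corresponding to its lowest corner.

What remains is a sum of products $f_\sigma(z_1)g_\sigma(z_2)$ with degrees below $2\kappa$. If the cube holds $N'$ terms, its coefficient matrix is the product of a $2\kappa\times N'$ matrix and an $N'\times2\kappa$ matrix. Forming and multiplying them costs $(1+N'/\kappa)\kappa^{\omega+o(1)}$. Since $\kappa^3=\Theta(n^2)$, all the cubes together cost

$$(n^2+N)\,\kappa^{\omega-1+o(1)}.$$

Merge the cubes sixteen at a time until one remains. To form a cube of side $2h$, multiply each child's polynomial by the appropriate factors among $z_i^h$ and $(1+z_i)^h$, and add. Each merge costs $\tilde O(h^2)$, and there are $O(n^4/h^4)$ merges at that scale. The total is $\tilde O(n^4/\kappa^2)=\tilde O(n^2\kappa)$, which is absorbed because $\omega\ge2$. Summing over blocks gives $kn^4\kappa^{\omega-1+o(1)}$, as required.

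For the last row, follow Figure 1 but replace Lemma 2.3 by cumulative sums. Within a block, the success and failure counts on arm $i$ are $y_i$ and $M_i-y_i$. Their two pieces multiply to one piece $f_i$ on $\{0,\dots,M_i\}$, of degree less than a common $K'=O(L)$. Extend it by zero.

The backward difference $\nabla^{K'}f_i$ vanishes except at the $K'$ integers beginning with the first point of its interval and the $K'$ integers following the last. The pieces and these differences can be computed in $O(L^2)$ operations from Newton's formula. For each feeding state, add the $O(L^2)$ nonzero entries of

$$(\nabla^{K'}f_1)(y_1)\,(\nabla^{K'}f_2)(y_2),$$

with the weight from Figure 1, to an array for the block. Then take cumulative sums $K'$ times along each axis. This recovers the weighted sum of the products $f_1f_2$ in $O(n^2L)$ operations per block.

Round the interpolated values and the weights to multiples of a common unit $2^{-O(L^2)}$. Newton's formula has integer multipliers at integer arguments, so the subsequent steps can be performed exactly on $O(L^2)$-bit integers. The local error is again at most $\eta$, and the proof of (8) applies. □

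### 3.3 A Lower Bound

An algorithm that is allowed some error could ignore very improbable states, so the size of the table is not by itself a lower bound. The following construction gives a constant fraction of the states inverse-polynomial probability.

**Theorem 3.3** *Let $n$ be sufficiently large and $4\le k\le n/20$. Suppose an algorithm is given the decision table of a $k$-stage procedure with two Bernoulli arms and arbitrary stage sizes. Suppose it finds the mean of a given $0$–$1$ criterion under independent uniform priors to within $n^{-5}$, with probability at least $2/3$. Then on some input it reads $\Omega(kn^4)$ decisions in expectation.*

*Proof:* Put $m=\lfloor n/20\rfloor$ and $h=\lfloor\sqrt m\rfloor$. Define a base procedure that treats each arm separately until the last stage:

- Stage 1 takes $m$ observations. Let $e_1$ be the arm's number of successes modulo $h$.
- Stage 2 raises the arm's total to $2m+e_1$. Let $e_2$ be its cumulative number of successes modulo $h$.
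- Stage 3 raises its total to $4m+e_1+he_2$.
- Each of stages $4,\dots,k-1$ takes one observation on each arm.
- Stage $k$ raises arm 1's total to $\lfloor n/2\rfloor$ if it is lower, and gives the remaining observations to arm 2.

Each decision depends only on the stage and the counts. Use these rules at all states where they are defined and feasible, and fill in the rest of the table with arbitrary feasible decisions. Let the criterion indicate that arm 1 receives more than $\lfloor n/2\rfloor$ observations. Before the last stage each arm has at most $0.3n$ observations, so the mean is zero.

Fix a stage $j$ with $4\le j\le k$. For one arm, choose $e_1,e_2\in\{0,\dots,h-1\}$, put $M=4m+e_1+he_2+j-4$, and choose an integer $y\in[M/4,3M/4]$. Under the uniform prior, the arm's first $M$ outcomes contain $y$ successes with probability $1/(M+1)$. Given this, all orders are equally likely.

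The number of successes in stage 1 is then hypergeometric, with all four expected cell counts of order $n$. By Stirling's formula, each integer within $h$ of its mean has probability $\Omega(n^{-1/2})$. Choose one congruent to $e_1$. Conditional on that choice, the same argument applies to stage 2 and the residue $e_2$. Thus the arm begins stage $j$ with total $M$ and $y$ successes with probability $\Omega(n^{-2})$.

There are $\Omega(n^2)$ choices of $(M,y)$ for each arm, and the arms are independent. Hence $\Omega(kn^4)$ nonterminal states each have probability $\Omega(n^{-4})$.

At any one of these states, change the decision so that arm 1's total rises to $\lfloor n/2\rfloor+1$. If $j=k$, give the remainder to arm 2. If $j<k$, the later rules remain feasible, since the level before the last stage is at most $0.85n+1$. This single change raises the mean to $\Omega(n^{-4})>2n^{-5}$.

The algorithm behaves identically on the two tables until it reads the changed entry. On the base table it must therefore read that entry with probability at least $1/3$. Summing over the entries proves the theorem. □

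Given $\tilde Q$, one evaluation can be made by summing over the $O(n^3)$ terminal states. Theorems 3.2 and 3.3 thus determine the number of operations for this problem to within a factor of $O(\log^2n)$.

## 4 Extension to Random Allocation

A common form of randomization lets the state determine a stage length $b$, a next label, and probabilities $\rho_1,\dots,\rho_a$. Each of the $b$ observations is then assigned independently to arm $i$ with probability $\rho_i$. With two Bernoulli arms, a state can have $\Theta(n^3)$ successors. For $k$ stages of arbitrary size, enumerating the transitions gives a bound of $O(kn^7)$ operations. Here too, all transitions out of a state can be represented by one product of pieces.

**Theorem 4.1** *Theorem 2.5 also holds for count-based procedures randomized in this way. In particular, with two Bernoulli arms and $k$ stages of arbitrary size, initialization takes $kn^4L^{O(1)}$ bit operations.*

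*Proof:* Weight each path by its allocation probabilities. The probability of reaching $\tau$ is still $Q(\tau)\pi_p(\tau)$, where $Q$ is independent of $p$ and lies in $[0,1]$. Let a block now consist of all states with a given label and level, so that each state still feeds at most one block.

Put $\lambda_i=b\rho_i$. The new kernel is $H(x,y)$ times the probability of the batch $M-m$, which is

$$\frac{\prod_i\operatorname{Poi}(M_i-m_i;\lambda_i)}{\operatorname{Poi}(b;b)}.$$

For $\theta_i=m_i/(m_i+\lambda_i)$ we have

$$\operatorname{Poi}(m_i;m_i)\operatorname{Poi}(M_i-m_i;\lambda_i)=\operatorname{Poi}(M_i;m_i+\lambda_i)\operatorname{Bin}(m_i;M_i,\theta_i).$$

Using these $\theta_i$ in (7) cancels its denominators, and the kernel becomes

$$\frac1{\operatorname{Poi}(b;b)}\prod_i\left[\frac{\operatorname{Poi}(M_i;m_i+\lambda_i)}{\operatorname{Poi}(m_i;m_i)}\prod_j\operatorname{Bin}(x_{ij};y_{ij},\theta_i)\right].$$

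This expression also gives the correct value, zero, if some $y_{ij}<x_{ij}$ or if an arm with $\rho_i=0$ has $M_i>m_i$.

The remaining denominators depend only on the feeding state. By Stirling's formula, each is $\Omega(n^{-1/2})$. Treat the $M_i$ as $a$ additional variables. The kernel is then a constant of size $n^{O(1)}$ times a product of $D+a$ functions covered by Lemma 2.2(a) and (c). Hence the same local error $\eta$ is attained with $\ell=O(L)$. Identity (9) holds with the randomized transition probabilities, and the rest of the proof of Theorem 2.5 is unchanged. □

## 5 Final Remarks

For count-based procedures with a fixed number of arms and outcomes, a fixed bounded criterion can be evaluated to inverse-polynomial accuracy in time nearly linear in the number of states plus the number of evaluations. The number of transitions no longer enters the bound.

The guarantee is on absolute error, so resolving a probability of size $2^{-g}$ costs a factor polynomial in $g$. If the criterion changes arbitrarily between evaluations, the values $\tilde Q$ can be reused, but each new criterion requires a pass over the terminal states. For fully sequential procedures $u$ is constant, and only the evaluation phase improves.

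The results are asymptotic. We have not implemented the algorithms, and the constant in Lemma 2.2 would need to be sharpened for practical sample sizes. It remains open whether the exact path counts can also be found in $s^{1+o(1)}$ operations.
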